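# No Discrete-Smoothness for Online Two-Level Set Cover and Directed Steiner Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Azar, Panigrahi, and Touitou (2023) proposed *discrete-smoothness* as a problem-independent goal for online algorithms that receive a predicted solution, and attained it for set cover and metric facility location. We show that it is unattainable for two-level set cover, directed Steiner tree, and node-weighted group Steiner tree, although these problems have polylogarithmic randomized competitive ratios. Consider any randomized algorithm that loses a polylogarithmic factor on the unpredicted part of the optimum. On instances with $m$ items, it must lose a factor of $\Omega(\log m/\log\log m)$ on the predicted part, where discrete-smoothness would allow only $(\log m)^{o(1)}$. The bound is unconditional, and the instances are built from two-server private information retrieval. For two-level set cover, we give a randomized algorithm, with no guarantee on running time, that matches this bound up to factors polylogarithmic in the numbers of requests and wrongly predicted items.

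## 1 Introduction

A learning-augmented online algorithm should benefit from a prediction even when the prediction is only partly correct. This requirement is usually expressed through an error measure designed for the problem at hand. Azar, Panigrahi, and Touitou [6] gave a formulation that makes sense whenever solutions are sets of items with costs.

Let $S$ be a predicted set of items and let OPT be a feasible solution. Write $\mathrm{OPT}|_S$ and $\mathrm{OPT}|_{\overline S}$ for the costs of $\mathrm{OPT}\cap S$ and $\mathrm{OPT}\setminus S$, and let $s_\Delta:=|S\setminus \mathrm{OPT}|$. Consider guarantees of the form

$$\mathbb E[\mathrm{ALG}]\le \alpha\cdot \mathrm{OPT}|_S+\gamma\cdot \mathrm{OPT}|_{\overline S}. \tag{1}$$

Suppose that the competitive ratio without predictions is $f(m,n)$ for $m$ items and $n$ requests. An algorithm is *discrete-smooth* if it satisfies Equation (1) with $\alpha=O(f(s_\Delta,n))$ and $\gamma=O(f(m,n))$. (The definition in [6] has a single size parameter. We let $\alpha$ depend on $n$, as their set cover theorem does. This only strengthens an impossibility result.)

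For set cover, Azar et al. obtain $\alpha=O(\log s_\Delta\log n)$ and $\gamma=O(\log m\log n)$. For metric facility location, they obtain $\alpha=O(\log s_\Delta)$ and $\gamma=O(\log n)$. They suggest adopting discrete-smoothness as a general desideratum alongside consistency and robustness, and list graph problems among the candidates.

Their framework splits the requests into those that OPT serves with predicted items and those that it serves with unpredicted items. In many problems, however, one request needs an item of each kind. We show that discrete-smoothness itself can then fail, even if every request needs just two items and the prediction misses a single item of the optimum.

### 1.1 Our Results

Throughout, the adversary is oblivious. Logarithms are in base 2, and are taken to be at least 1 inside asymptotic notation.

**Online Two-Level Set Cover.** We are given offline a universe $E$, a family $\mathcal P$ of subsets of $E$ (repetitions allowed), and a collection $H$ of *hubs*. Each hub $z$ *supplies* a subfamily $N(z)\subseteq\mathcal P$. The items are the hubs and the sets, so $m=|H|+|\mathcal P|$, and each item $i$ has a cost $c(i)\ge 0$. Elements are requested online. To serve $e$, the algorithm must own a hub $z$ and a set $P\in N(z)$ that contains $e$. Purchases are irrevocable.

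This is non-metric two-level facility location with connection costs in $\{0,\infty\}$, and it contains both problems of [6]. Set cover is the case of one free hub. Facility location is the case in which the hubs are the facilities and the sets are singletons representing connections.

**Theorem 1.1.** *For every constant $q\ge1$, there is an infinite family of two-level set cover instances with predictions, in which $\log(|S|+|E|)=(\log m)^{o(1)}$, with the following property. Every randomized online algorithm that satisfies Equation (1) with $\gamma\le(\log m)^q$ has*

$$\alpha=\Omega_q\!\left(\frac{\log m}{\log\log m}\right).$$

*This holds even if Equation (1) is required only for optimal solutions and for sequences of distinct requests. The same is true for directed Steiner tree and node-weighted group Steiner tree, where $E$ denotes the collection of possible requests.*

With $E$ known in advance, all three problems have randomized competitive ratios polylogarithmic in $m+|E|$ (see Appendix A). On these instances, a discrete-smooth algorithm would therefore have $\alpha=(\log m)^{o(1)}$ and $\gamma=(\log m)^{O(1)}$. Hence **none of the three problems has a discrete-smooth algorithm**, regardless of running time.

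Neither level is responsible on its own. If the hubs of our instances are made free, what remains is set cover with fewer than $|S|$ sets, which has ratio $O(\log|S|\log n)$ [3]. If the sets are made free, what remains is set cover with hubs in the role of sets, which has ratio $O(\log m\log n)$.

Theorem 1.1 is one point on the following tradeoff.

**Theorem 1.2.** *For every sufficiently large integer $T$ and every integer $r\ge1$, there is a two-level set cover instance with a feasible prediction $S$ such that*

$$3^{rT}\le m\le 3^{rT+1},\qquad |E|\le m,\qquad \log(|S|+|E|)\le r\cdot T^{o(1)},$$

*and the following holds. For every randomized online algorithm, there is a sequence of distinct requests on which $\mathbb E[\mathrm{ALG}]\ge T$. Every optimal solution for this sequence has $\mathrm{OPT}|_S=1$ and contains exactly one unpredicted item, of cost $T(7/9)^r$. Consequently, Equation (1) implies*

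$$\frac{\alpha}{T}+\frac{\gamma}{(9/7)^r}\ge1, \tag{2}$$

*and in particular $\alpha\ge T/2$ or $\gamma\ge \frac12 m^{1/(5T)}$.*

For example, fix a small $\delta>0$ and take $r=\lceil T^{\delta/(1-\delta)}\rceil$. Then $\log(|S|+|E|)\le(\log m)^{\delta+o(1)}$, yet every algorithm has $\alpha=\Omega(\log^{1-\delta}m)$ or $\gamma\ge 2^{\Omega(\log^\delta m)}$.

**A Nearly Matching Algorithm.** For two-level set cover, a tradeoff of this shape can be achieved.

**Theorem 1.3.** *For every integer $1\le j\le\log m$, there is a randomized online algorithm for two-level set cover (not necessarily polynomial-time) that satisfies, for every prediction $S\subseteq H\cup\mathcal P$ and every feasible solution* OPT,

$$\mathbb E[\mathrm{ALG}]\le O\big((j+\log s_\Delta)\log s_\Delta\log n\big)\cdot\mathrm{OPT}|_S+O\big((j\,m^{1/j}+\log^2m)\log n\big)\cdot\mathrm{OPT}|_{\overline S}.$$

Taking $j=\lceil\log m/\log\log m\rceil$ gives $\gamma=O(\log^2m\log n)$. Thus, for $q\ge3$, the bound of Theorem 1.1 for two-level set cover is tight up to a factor of $O(\log^2 s_\Delta\log n)$. On the hard instances, this factor is $(\log m)^{o(1)}$. Likewise, in Theorem 1.2 with $r\ge\log^2T$, taking $j=6T$ gives $\gamma<\frac12m^{1/(5T)}$ and $\alpha=O(T\log^2s_\Delta\log n)$.

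### 1.2 Our Techniques: Covers from Private Information Retrieval

In the lower bound, requests arrive in $T$ random batches. Each unpredicted hub is cheap and supplies a candidate cover of cost 1, and one of these candidates covers all $T$ batches. We need three properties.

- Covering any single batch costs at least 1, and covering a fraction of it costs at least that fraction.
- A candidate chosen before a batch is drawn covers only a tiny fraction of it in expectation. So, unless the algorithm owns very many hubs, it must buy an almost entirely new cover for every batch.
- There are so few sets and elements that $T$ exceeds every fixed power of $\log(|S|+|E|)$.

The difficulty lies in the third property, since there are exponentially many candidates in $T$. We view a candidate as a database with $T$ entries, and its sets as the query-answer pairs of a server in the private information retrieval scheme of Dvir and Gopi [11]. Two answers determine an entry of the database. We arrange that the two corresponding sets complement each other if the entry has the value named by the batch, and leave a gap otherwise. The scheme has communication $T^{o(1)}$, so only $2^{T^{o(1)}}$ sets are needed. A product construction then widens the gap.

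The algorithm of Theorem 1.3 opens hubs at random and runs multiplicative updates on the sets that they supply. It raises the opening probability of an unpredicted hub by a factor of $m^{1/j}$ whenever that hub could have saved it a large cost *in expectation*. A hub of OPT is therefore open after $j+1$ such steps. The main lemma shows that these steps cannot involve too much probability mass, since otherwise some of the hubs would already have been open and the cost would not have been incurred.

**Related Work.** Predicted solutions were studied before [6] for set cover [7], facility location [1], and group Steiner tree on trees [13]. A different line of work predicts the requests [5]. In that model, Jabal Ameli, Sanità, and Venzin [17] turn any competitive algorithm for any covering problem into one whose ratio depends on the prediction error in place of the number of requests. Theorem 1.1 rules out an analogous general theorem for discrete-smoothness. Tradeoffs involving smoothness are known in other settings [8], where they concern the cost of insisting on the best consistency and robustness.

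Without predictions, lower bounds for randomized online set cover are due to Korman [18] for polynomial-time algorithms, and to Doron-Arad and Naor [10] and Levin [19] unconditionally. Setting $S=\mathcal P$ turns them into lower bounds on $\alpha$, but such bounds cannot exceed $O(\log|S|\log n)$ and are consistent with discrete-smoothness. Our outline of forcing a new candidate cover with each batch is shared with [10], where the universe is exponential in the number of sets. Hoppenworth et al. [16] prove lower bounds for the more general online directed Steiner network problem.

The decoding identity in Section 2 is that of Dvir and Gopi [11], in a simplified form (compare [4]). It rests on work of Grolmusz [14] and Efremenko [12]. The updates and rounding for sets in Section 4 are standard [2, 3], and the reduction from $|S|$ to $s_\Delta$ is from [6].

## 2 The Covering Gadget

In this section, we prove the following lemma.

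**Lemma 2.1.** *For every $T$, there are an integer $h=T^{o(1)}$ and*

- *a universe partitioned into batches $B_{t,b}$, for $t\in[T]$ and $b\in\mathbb F_3$, each with $3\cdot2^h$ elements,*
- *a family $\mathcal P_0$ of $3\cdot 6^h$ sets, and*
- *a subfamily $C_z\subseteq\mathcal P_0$ of $2^h$ sets for each $z\in\mathbb F_3^T$,*

*such that:*

1. *Every set contains at most 3 elements of each batch.*
2. *$C_z$ covers all of $B_{t,b}$ if $z_t=b$, and exactly two thirds of $B_{t,b}$ otherwise.*

**Matching vectors.** We use the following result, in the form in which it is used in [11, 12].

**Theorem 2.2** (Due to [14])**.** *For every $T$, there are vectors $u_1,\dots,u_T,v_1,\dots,v_T\in\mathbb Z_6^h$, with $h=2^{O(\sqrt{\log T\log\log T})}$, such that $\langle u_t,v_t\rangle=0$ for all $t$, and $\langle u_i,v_t\rangle\in\{1,3,4\}$ for all $i\ne t$.*

We reduce these vectors modulo 2 when combining them with vectors over $\mathbb F_2$, and modulo 3 when combining them with vectors over $\mathbb F_3$. For $x\in\mathbb F_2^h$, let $\chi_i(x):=(-1)^{\langle u_i,x\rangle}\in\mathbb F_3$. For $z\in\mathbb F_3^T$ and $a\in\mathbb F_3^{h+1}$, define

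$$F_z(x):=\sum_{i=1}^T z_i\,\chi_i(x)\,(1,u_i)\in\mathbb F_3^{h+1},\qquad \psi_t(x,a):=\chi_t(x)\,\langle a,(1,-v_t)\rangle\in\mathbb F_3 .$$

**Proposition 2.3** (Decoding identity, after [11])**.** *For all $z,t,x$, writing $x'=x+v_t$,*

$$\psi_t(x,F_z(x))+\psi_t(x',F_z(x'))=2z_t.$$

*Proof.* By definition,

$$\psi_t(x,F_z(x))=\sum_i z_i\,\chi_t(x)\chi_i(x)\,\big(1-\langle u_i,v_t\rangle\big).$$

The term $i=t$ equals $z_t$. A term with $\langle u_i,v_t\rangle\in\{1,4\}$ vanishes modulo 3. In every other term, $\langle u_i,v_t\rangle=3$ is odd, so $\chi_i(x')=-\chi_i(x)$, while $\chi_t(x')=\chi_t(x)$. These terms cancel when the expressions for $x$ and $x'$ are added. □

*Proof of Lemma 2.1.* Let $B_{t,b}:=\{(t,b,x,y): x\in\mathbb F_2^h,\ y\in\mathbb F_3\}$. The family $\mathcal P_0$ has one set $P_{x,a}$ for each $x\in\mathbb F_2^h$ and $a\in\mathbb F_3^{h+1}$. Writing $\varphi=\psi_t(x,a)-b$, the elements of $B_{t,b}$ in $P_{x,a}$ are

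$$(t,b,x,\varphi)\qquad\text{and}\qquad (t,b,x+v_t,y)\ \text{ for the two values } y\ne-\varphi .$$

This gives the first item. Let $C_z:=\{P_{x,F_z(x)}:x\in\mathbb F_2^h\}$.

For the second item, fix $z,t,b,x$ and let $x'=x+v_t$. Put $\varphi=\psi_t(x,F_z(x))-b$ and $\varphi'=\psi_t(x',F_z(x'))-b$. Only the members of $C_z$ indexed by $x$ or $x'$ can contain $(t,b,x,y)$. Hence this element is covered if and only if $y=\varphi$ or $y\ne-\varphi'$.

By Proposition 2.3, $\varphi+\varphi'=2(z_t-b)$. If $z_t=b$, then $\varphi=-\varphi'$ and all three values of $y$ are covered. Otherwise, exactly the value $y=-\varphi'$ is missed. □

## 3 The Lower Bound

In this section, we prove Theorem 1.2 and derive Theorem 1.1 from it.

### 3.1 The Instance

We take the $r$-fold product of the gadget. Let $k:=2^{hr}$.

**Elements.** For $t\in[T]$ and $b\in\mathbb F_3^r$, define the batch $B(t,b):=B_{t,b_1}\times\dots\times B_{t,b_r}$. The universe $E$ is the union of these disjoint batches.

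**Sets.** For each $(P_1,\dots,P_r)\in\mathcal P_0^r$, the family $\mathcal P$ contains the set $(P_1\times\dots\times P_r)\cap E$, at cost $1/k$.

**Hubs.** For each $z=(z^1,\dots,z^r)\in(\mathbb F_3^T)^r$, there is an *ordinary* hub of cost $T(7/9)^r$. It supplies the $k$ sets indexed by $C_{z^1}\times\dots\times C_{z^r}$. One further hub $z_*$, of cost $T$, supplies all sets.

**Prediction.** We let $S:=\mathcal P\cup\{z_*\}$. The only purpose of $z_*$ is to make $S$ feasible.

**Requests.** Draw $b(1),\dots,b(T)\in\mathbb F_3^r$ independently and uniformly. In round $t=1,\dots,T$, request all elements of $B(t,b(t))$ in a fixed order.

### 3.2 Analysis

A hub *reaches* an element if it supplies a set that contains the element.

**Lemma 3.1.** *The instance has the following properties.*

1. *Every set contains at most a $1/k$ fraction of each batch.*
2. *For every hub $z$ and every $t$, the expected fraction of $B(t,b(t))$ that $z$ reaches is $c(z)/T$.*
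3. *For every outcome of the requests, every optimal solution consists of $k$ sets and one ordinary hub.*

*Proof.* A batch has $3^rk$ elements, and a set contains at most $3^r$ of them. This gives the first item.

The second item is clear for $z_*$. The elements of $B(t,b)$ reached by an ordinary hub $z$ form the product, over $i\in[r]$, of the parts of $B_{t,b_i}$ covered by $C_{z^i}$. By Lemma 2.1, the fraction covered in coordinate $i$ is 1 with probability $1/3$, and is $2/3$ otherwise. Its mean is $7/9$, and the coordinates are independent.

For the third item, a feasible solution needs at least one hub and, by the first item, at least $k$ sets. The ordinary hub defined by $z^i_t=b(t)_i$ serves all requests with its $k$ sets. Ordinary hubs are strictly cheaper than $z_*$, and all costs are positive, so the claim follows. □

**Lemma 3.2.** *Every deterministic online algorithm has expected cost at least $T$.*

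*Proof.* Let $K_t$ be the collection of hubs bought before round $t$ begins, and let $K_{T+1}$ consist of all hubs bought. Let $f_t$ be the fraction of $B(t,b(t))$ reached by no hub of $K_t$. Since $K_t$ is independent of $b(t)$, the second item of Lemma 3.1 and a union bound give

$$\mathbb E[f_t]\ge1-\frac{\mathbb E[c(K_t)]}{T}\ge 1-\frac{\mathbb E[c(K_{T+1})]}{T}.$$

Let $\mathcal P_t$ consist of the sets that the algorithm buys, at any time, and that are supplied by a hub of $K_{t+1}$ but by no hub of $K_t$. The families $\mathcal P_1,\dots,\mathcal P_T$ are disjoint.

Consider an element counted in $f_t$. By the end of round $t$, it is served by a purchased set supplied by a hub of $K_{t+1}$. No hub of $K_t$ supplies this set, as that hub would reach the element. So the set belongs to $\mathcal P_t$. By the first item of Lemma 3.1, $|\mathcal P_t|\ge kf_t$, that is, $c(\mathcal P_t)\ge f_t$. Therefore

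$$\mathbb E[\mathrm{ALG}]\ge \mathbb E[c(K_{T+1})]+\sum_{t=1}^T\mathbb E[f_t]\ge T. \qquad\square$$

*Proof of Theorem 1.2.* We have $|S|=(3\cdot6^h)^r+1$, $|E|=T(9\cdot2^h)^r$, and $m=3^{rT}+|S|$. As $h=T^{o(1)}$, the size bounds hold for large $T$, uniformly in $r$.

Average Lemma 3.2 over the random choices of the algorithm. It follows that some fixed sequence in the support has $\mathbb E[\mathrm{ALG}]\ge T$. Its optimal solutions are described by Lemma 3.1. Equation (1) then gives $T\le\alpha+\gamma T(7/9)^r$, which is Equation (2).

One of the two terms in Equation (2) is at least $1/2$. Finally, $\log_3(9/7)>0.22$, so for $T\ge10$,

$$m^{1/(5T)}\le3^{(rT+1)/(5T)}\le 3^{0.22r}\le(9/7)^r.\qquad\square$$

*Proof of Theorem 1.1.* Apply Theorem 1.2 with $r=\lceil3(q+1)\log T\rceil$. Then $\log m=\Theta_q(T\log T)$, and $\log(|S|+|E|)=T^{o(1)}=(\log m)^{o(1)}$.

Since $(9/7)^3>2$, we have $(9/7)^r\ge T^{q+1}\ge2(\log m)^q$ for large $T$. Equation (2) now gives $\alpha\ge T/2=\Omega_q(\log m/\log\log m)$. The two Steiner problems are treated in Appendix A. □

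## 4 An Algorithm for Two-Level Set Cover

In this section, we assume that an upper bound $n\ge2$ on the number of requests is known, and we prove a guarantee in terms of $|S|$. Appendix B removes the assumption and replaces $|S|$ by $s_\Delta$, which yields Theorem 1.3. Let $\sigma:=\lceil\log\max\{|S|,2\}\rceil$.

**Theorem 4.1.** *For every integer $1\le j\le\log m$ and every feasible solution* OPT, *Algorithm 1 satisfies*

$$\mathbb E[\mathrm{ALG}]\le O\big((j+\sigma)\sigma\log n\big)\cdot\mathrm{OPT}|_S+O\big((j\,m^{1/j}+\log^2m)\log n\big)\cdot\mathrm{OPT}|_{\overline S}.$$

### 4.1 The Algorithm

**Priors.** Let $\lambda:=16\ln n$. Give each item $i$ the prior $p(i):=2^{-\sigma}$ if it is predicted, and $p(i):=1/m$ otherwise. The priors sum to at most 2. For a set $P$, define

$$w(P):=c(P)\log(4/p(P))\ge c(P),$$

and extend $w$ additively to families of sets.

**Open hubs.** Each item $i$ has an independent threshold $\theta_i$, uniform in $(0,1]$. Each hub $z$ has a probability $\pi(z)$, initially 0, and is called *open* when $\theta_z\le\pi(z)$. Open hubs are always bought. The algorithm may buy other hubs too, but these do not count as open.

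**Promotions.** Let $g_z:=2$ for a predicted hub and $g_z:=m^{1/j}$ for an unpredicted hub. The first *promotion* of $z$ sets $\pi(z)$ to $p(z)$, and each later one multiplies $\pi(z)$ by $g_z$. Thus $\pi(z)=1$ after $J_z$ promotions, where $J_z=\sigma+1$ if $z$ is predicted and $J_z=j+1$ otherwise.

**Charges.** The $t$-th request $e_t$ receives a random charge $Y_t$, with expectation $y_t$. For a set $R$ of times, we write $y(R):=\sum_{t\in R}y_t$.

---

**Algorithm 1:** Two-Level Set Cover with Predictions

**Initialization.** Draw the thresholds. Set $x_P\leftarrow0$ for all sets and $\pi(z)\leftarrow0$ for all hubs.

**Upon request $e_t$:**

1. Let $A_t$ be the family of sets that contain $e_t$ and are supplied by an open hub.
2. Let $\kappa_t$ be the minimum of $c(P)+c(z)\cdot\mathbf 1[z\text{ is not open}]$ over all pairs $(z,P)$ with $e_t\in P\in N(z)$. Call a minimizer the *cheapest pair*.
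3. If $\sum_{P\in A_t}x_P<1$, set $Y_t\leftarrow\kappa_t$ and buy the cheapest pair. If moreover $\kappa_t>0$, set $x_P\leftarrow x_P+(x_P+p(P))\,\kappa_t/c(P)$ for every $P\in A_t$.
4. Otherwise, set $Y_t\leftarrow0$ and buy a set $P\in A_t$ with $\theta_P\le\lambda x_P$. If there is none, buy the cheapest pair.
5. Compute $y_t=\mathbb E[Y_t]$, where the expectation is over a fresh run on $e_1,\dots,e_t$.
6. For each hub $z$ with $\pi(z)<1$, let $I$ be the set of times up to $t$ that follow its last promotion (all times up to $t$, if there was none). Promote $z$ once if there is a family $M\subseteq N(z)$ for which $R=\{\tau\in I: e_\tau\in\bigcup M\}$ satisfies
$$y(R)>4w(M)+g_z\,c(z). \tag{3}$$
7. Buy all hubs that have become open.

---

By induction on $t$, the values $y_t$ and the promotions are determined by the input alone. The quantities $A_t$, $\kappa_t$, $Y_t$, and $x_P$ also depend on the thresholds of the hubs, but not on those of the sets. Every $P\in A_t$ has $c(P)\ge\kappa_t$, so the update in Step 3 is well defined.

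### 4.2 Analysis

Fix the input and a feasible solution OPT of total cost $C$. Let $Q$ be the set of all request times. Note that $Y_t\le\kappa_t\le C$ always holds. We first bound $y(Q)$ against OPT, and then bound the cost of the algorithm against $y(Q)$.

**Proposition 4.2.** *For every outcome of the thresholds:*

1. *The final weights satisfy $\sum_Pc(P)x_P\le3\sum_tY_t$.*
2. *Every set $P$ satisfies $\sum_{t:P\in A_t}Y_t\le w(P)$.*

*Proof.* An update increases $\sum_Pc(P)x_P$ by $Y_t\sum_{P\in A_t}(x_P+p(P))\le3Y_t$, which gives the first item.

If $P\in A_t$ and $Y_t>0$, then $x_P+p(P)$ is multiplied by $1+Y_t/c(P)$. Since $Y_t\le c(P)$, this factor lies between $2^{Y_t/c(P)}$ and 2. The quantity $x_P+p(P)$ starts at $p(P)$ and is below 2 before each update, so it never exceeds 4. The second item follows by taking logarithms. □

**Lemma 4.3.** $y(Q)\le O((j+\sigma)\sigma)\cdot\mathrm{OPT}|_S+O(j\,m^{1/j}+\log^2m)\cdot\mathrm{OPT}|_{\overline S}$.

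*Proof.* Assign each set of OPT to one hub of OPT that supplies it, if there is one. Let $M_z$ be the family assigned to $z$, and let $Q_z:=\{t:e_t\in\bigcup M_z\}$. The sets $Q_z$ cover $Q$.

Fix $z$, and split time into intervals according to the value of $\pi(z)$ when a request arrives. At most $J_z$ intervals have $\pi(z)<1$. Within such an interval, Equation (3) fails for $M_z$ at every time before the last. So the times of $Q_z$ in the interval, other than the interval's last time, contribute at most $4w(M_z)+g_zc(z)$. If the last time is in $Q_z$, it contributes at most $c(z)+w(M_z)$, by the definition of $\kappa_t$.

Once $\pi(z)=1$, the hub is open in every outcome. Each later $t\in Q_z$ then has $A_t\cap M_z\neq\emptyset$, and by Proposition 4.2 these times contribute at most $w(M_z)$. Altogether,

$$y(Q)\le\sum_{z\in \mathrm{OPT}\cap H}\big(6J_z\,w(M_z)+2J_z\,g_z\,c(z)\big).$$

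In this sum, the cost of a predicted set has coefficient $O((j+\sigma)\sigma)$, and that of a predicted hub has coefficient $O(\sigma)$. The cost of an unpredicted set has coefficient $O((j+\sigma)\log m)=O(\log^2m)$, and that of an unpredicted hub has coefficient $O(j\,m^{1/j})$. □

For a promotion $\nu$, let $z_\nu$ be the promoted hub, and fix $M_\nu,R_\nu$ witnessing Equation (3). Let $\pi_\nu$ be the value of $\pi(z_\nu)$ just before the promotion. Define

$$W:=\sum_\nu\pi_\nu\,y(R_\nu).$$

**Lemma 4.4.** $W\le2\lambda\,y(Q)+12C$.

*Proof.* Call $\nu$ *sampled* if $\theta_{z_\nu}\le\pi_\nu$. Let $D_t$ be the number of sampled promotions with $t\in R_\nu$, and let $d_t:=\mathbb E[D_t]$. Then $W=\sum_ty_td_t$.

If $\nu$ is sampled, then $z_\nu$ is open at all times in $R_\nu$. In that case Proposition 4.2 gives $\sum_{t\in R_\nu}Y_t\le w(M_\nu)$. Summing over the sampled promotions and using Equation (3),

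$$\mathbb E\Big[\sum_tY_tD_t\Big]\le\sum_\nu\pi_\nu\,w(M_\nu)\le \frac W4. \tag{4}$$

The promotions with $t\in R_\nu$ belong to distinct hubs, so $D_t$ is a sum of independent indicators. By the Chernoff bound, $\Pr[D_t<d_t/2]\le e^{-d_t/8}$. In every outcome,

$$Y_td_t\le2Y_tD_t+C\,d_t\cdot\mathbf 1[D_t<d_t/2].$$

If $d_t\ge\lambda$, then $d_te^{-d_t/8}\le(16/e)\,e^{-\lambda/16}\le6/n$. Hence $y_td_t\le2\,\mathbb E[Y_tD_t]+6C/n$ for such $t$. The remaining times contribute at most $\lambda\,y(Q)$ to $W$. By Equation (4),

$$W\le\lambda\,y(Q)+W/2+6C,$$

which proves the lemma. □

*Proof of Theorem 4.1.* We bound the expected cost of each kind of purchase.

**Step 3.** The expected cost is at most $y(Q)$.

**Step 4.** Condition on the thresholds of the hubs. A set $P$ is bought through its threshold with probability at most $\lambda$ times its final weight. By Proposition 4.2, these purchases cost at most $3\lambda\,y(Q)$ in expectation. At any execution of Step 4, the probability that no set qualifies is at most $e^{-\lambda}\le1/n$. So the cheapest pairs bought in this step cost at most $C$ in expectation.

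**Step 7.** The expected cost is at most $\sum_zc(z)\pi(z)$, with the final probabilities. A hub promoted exactly once has $\pi(z)=p(z)$ and, by Equation (3), $c(z)\le y(Q)$. Such hubs contribute at most $2y(Q)$. A hub promoted more than once, with last promotion $\nu$, has

$$c(z)\pi(z)=g_zc(z)\pi_\nu\le\pi_\nu\,y(R_\nu).$$

Such hubs contribute at most $W$.

By Lemma 4.4, the total is $O(\lambda\,y(Q)+C)$. Lemma 4.3 completes the proof. □

## 5 Discussion

The guarantees of [6] do not extend from set cover and facility location to their two-level common generalization. Uncertainty about one cheap, unpredicted item can force an algorithm to pay many times for the predicted part of the solution.

Several questions remain. Our algorithm handles only two levels, and we have not made Steps 5 and 6 efficient. We do not know whether the same tradeoff is achievable for directed Steiner tree. Our lower bound also says nothing about *metric* two-level facility location. Finally, it would be interesting to know whether the link to private information retrieval goes both ways, so that better smoothness guarantees would imply communication lower bounds.

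## A The Steiner Problems

In both problems, a rooted graph is given offline. In *directed Steiner tree*, the items are arcs, and each requested terminal must become reachable from the root. In *node-weighted group Steiner tree*, the graph is undirected and the items are vertices. A request is a group of vertices, one of which must be connected to the root through purchased vertices.

*Proof of Theorem 1.1 for the Steiner problems.* Start from the two-level instance used in the proof of Theorem 1.1.

**Directed Steiner tree.** Create the following arcs:

- an arc of cost $c(z)$ from the root to each hub $z$;
- an arc $P^-\to P^+$ of cost $c(P)$ for each set $P$;
- arcs of cost zero $z\to P^-$ for $P\in N(z)$, and $P^+\to e$ for $e\in P$.

Predict all arcs that are not incident to an ordinary hub. A path from the root to $e$ uses exactly two arcs of positive cost, which correspond to a pair $(z,P)$ with $e\in P\in N(z)$. Conversely, each such pair gives a path.

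**Node-weighted group Steiner tree.** The vertices are a root of cost zero, the hubs, and the sets. Join the root to every hub, and join each hub to the sets that it supplies. The group of $e$ consists of the sets containing $e$. Predict all vertices except the ordinary hubs. A purchased set is connected to the root exactly when some hub that supplies it is purchased.

In both cases, online algorithms and feasible solutions translate to the two-level instance and back, with the same predicted and unpredicted costs. Since $|E|\le m$, the quantities $\log m$ and $\log(|S|+|E|)$ change by at most constant factors. The calculation in Section 3 therefore applies unchanged. □

**Competitive ratios without predictions.** For two-level set cover, Theorem 1.3 with $S=\emptyset$ and $j=\lfloor\log m\rfloor$ gives ratio $O(\log^2m\log n)$. For directed Steiner tree, a polylogarithmic ratio follows in a standard way (see also [9]) from two published results.

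- For every $\ell\ge1$, an out-tree spanning $n$ terminals can be replaced by one of depth at most $\ell$ in the metric closure, at a loss of $O(\ell n^{1/\ell})$ in cost [20, 15].
- Online group Steiner tree on an edge-weighted rooted tree with $L$ vertices has a randomized $O(\log^2L\log n)$-competitive algorithm [2].

Let $V$ be the set of vertices reachable from the root, so $|V|\le m+1$, and let $\ell=\lceil\log|V|\rceil$. Form the tree of all walks of at most $\ell$ steps from the root in the metric closure. It has at most $|V|^{\ell+1}$ vertices. Represent a terminal by the group of walks that end at it, and buy a shortest path whenever a tree edge is bought. The resulting ratio is $O(\log^6m)$.

Node-weighted group Steiner tree reduces to directed Steiner tree by splitting every vertex into an arc and adding a terminal for each possible group.

## B Proof of Theorem 1.3

The first step is the reduction of [6, Theorem 2.1]. We include its proof, phrased with expected costs so that it applies to a randomized algorithm.

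**From $|S|$ to $s_\Delta$.** Write the bound of Theorem 4.1 as $\alpha(|S|)\cdot\mathrm{OPT}|_S+\gamma\cdot\mathrm{OPT}|_{\overline S}$. Here $\alpha(\cdot)\ge1$ is nondecreasing, and $\gamma\ge1$ does not depend on $S$.

Buy all items of cost zero, and ignore the requests that they serve. If no other request arrives, we pay nothing. Otherwise, OPT costs at least the smallest positive item cost $c_{\min}$. From the first such request on, we work in phases with budgets $Z=c_{\min},2c_{\min},4c_{\min},\dots$. A phase proceeds as follows.

1. Buy the longest prefix of $S$, in order of increasing cost, whose total cost is at most $Z$. Let $S'$ be the rest of $S$.
2. Start a fresh copy of Algorithm 1 with prediction $S'$, in which the items of $S\setminus S'$ have cost zero.
3. Before passing a request to the copy, compute the copy's expected total cost on the requests of this phase, including the new one. If it exceeds $Z$, begin the next phase with this request.

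The phases depend only on the input, and a phase costs at most $2Z$ in expectation. Let

$$Z^*:=\alpha(s_\Delta)\cdot\mathrm{OPT}|_S+\gamma\cdot\mathrm{OPT}|_{\overline S}\ge c_{\min}.$$

Suppose that $Z\ge Z^*$. Then $Z\ge\mathrm{OPT}|_S$, so the prefix contains at least $|\mathrm{OPT}\cap S|$ items, and $|S'|\le s_\Delta$. As the items of $S\setminus S'$ are free, Theorem 4.1 bounds the expected cost of the copy by $Z^*$. This phase is therefore the last. The final budget is at most $2Z^*$, and the total expected cost is at most $8Z^*$.

**Unknown $n$.** For $i=0,1,2,\dots$, run a fresh copy of the above algorithm on the next $n_i=2^{2^i}$ requests. OPT is feasible for each run, and both coefficients are proportional to $\log n_i$. The last run has $n_i\le\max\{2,n^2\}$, so $\sum_i\log n_i=O(\log n)$. Summing over the runs proves the theorem. □
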